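# Beyond the Sum Readout: Order-Independent Evaluation of Equivariant Hypergraph Tensor Layers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The T-Spectral hypergraph layer with a sum readout can be evaluated in time linear in the number of incidences, because it collapses to a clique expansion. For the tensor layers that do not collapse, the cost per incidence of known algorithms grows with the size $M$ of the largest hyperedge. We remove this dependence. The adjacency tensor can be contracted with any nonnegative vector, to relative error $\varepsilon$, in $O(\log(1/\varepsilon))$ operations per incidence, whatever the value of $M$. This covers the symmetrised T-Spectral layer and the T-Spatial layer, and the method extends to their gradients. We also classify the permutation-equivariant fixed readouts at every order. For the plain t-product they are the multiples of the sum, as recently conjectured. For the symmetrised t-product they form a space of dimension $M-1$. Finally, we give an exact contraction algorithm with cost nearly linear in $M$ per hyperedge. Over prime fields, its worst-case exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

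## 1 INTRODUCTION

A tensor layer can keep its higher-order information and still be evaluated in linear time. The layers of Wang et al. (2025) contract an order-$M$ adjacency tensor with one copy of the feature vector $x$ and $M-2$ copies of a second vector $y$. Anonymous (2026) showed that $y$ is constant for the released T-Spectral layer, and evaluated that layer in $O(N+\mathrm{nnz}(H))$ operations per channel. Here $N$ counts nodes and $\mathrm{nnz}(H)$ counts incidences. A constant $y$ also confines the layer to pairwise structure.

The difficulty for other $y$ is padding. A hyperedge with $c$ nodes is spread over all $M$ indices, so one large hyperedge raises the cost of all the others. Anonymous (2026) evaluate the symmetrised layer over the nonzero tuples of the tensor, of which there are at least $M!$. The generating-function algorithm of Aksoy et al. (2024) has the best general bound we know of. It spends $\Theta(\min\{c2^c,\,c^2M\}\log M)$ operations on a hyperedge, and up to order $M^2\log M$ per incidence.

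Our starting point is that the coefficient extracted by that algorithm is, after rescaling, the probability that a sum of independent counts takes a value near its mean. Such a probability is determined to relative error $\varepsilon$ by $O(\log(1/\varepsilon))$ values of the characteristic function. Our contributions are:

1. **Linear-time evaluation for every nonnegative $y$** (§3). We extend the linear bound of Anonymous (2026, Theorem 1 and §3.3) from constant $y$ to all $y\ge0$, at any prescribed precision. At fixed precision this improves the worst-case bound of Aksoy et al. (2024) by a factor $M^2\log M$, and the cost is proportional to the input size.
2. **All equivariant fixed readouts, at every order** (§4). Anonymous (2026, Theorem 2) proved that the sum is the only one for $M=3$ and $N\ge5$, and conjectured the same for all $N\ge M\ge3$. We prove the conjecture, with or without degree normalisation. We also solve the corresponding problem for the symmetrised product.
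3. **The cost of exactness** (§5). Exact contraction takes $\widetilde O(M)$ operations per hyperedge, and every equivariant readout takes $\widetilde O(M)$ per incidence. Under SETH, exact evaluation of the T-Spatial and symmetrised layers over prime fields needs essentially quadratic time.

## 2 BACKGROUND: TENSOR LAYERS AS CONTRACTIONS

**The adjacency tensor.** Let $V$ be a set of $N$ nodes, $E$ the set of distinct nonempty hyperedges, and $\mathrm{nnz}(H)=\sum_{e\in E}|e|$. The order is $M=\max_e|e|$. We assume $M\ge3$ and put $T=M-2$. Let $\Pi_e$ be the $0/1$ tensor marking the tuples in $V^M$ whose set of entries is exactly $e$, and let $L_{M,|e|}$ be their number. The tensor of Banerjee et al. (2017) is

$$A=\sum_{e\in E}\frac{|e|}{L_{M,|e|}}\,\Pi_e,\qquad \Pi_e=\sum_{B\subseteq e}(-1)^{|e\setminus B|}\,\mathbf 1_B^{\otimes M}. \tag{1}$$

The second identity is inclusion–exclusion. The normalised tensor divides each nonzero entry by the degree of its first index, which only rescales the outputs below.

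**Contractions.** For a tuple $a$ write $y_a=\prod_r y_{a_r}$. For $q\in\{0,1,2\}$ define

$$A(x^1,\dots,x^q;y)_i=\sum_{j\in V^q}\ \sum_{a\in V^{M-1-q}}A[i,j,a]\;x^1_{j_1}\cdots x^q_{j_q}\;y_a. \tag{2}$$

The case $q=0$ is the TTSV1 operation of Aksoy et al. (2024). The case $q=1$ applies their TTSV2 matrix to a vector.

**The layers.** Channels are processed separately before a final linear map, so we fix one channel $x$. It is nonnegative, being the output of a ReLU. With $S=S_x=\sum_vx_v$, the formulas of Anonymous (2026, eqs. 4 and 12) read as follows.

| layer | output |
|---|---|
| released T-Spectral | $A(x;\,S\mathbf 1)$ |
| symmetrised T-Spectral | $A(x;\,S\mathbf 1-\tfrac12x)$ |
| T-Spatial | $A(x;\,x)$ |

The second argument is nonnegative in all three cases.

**Cost model.** In §3 we count real arithmetic operations, comparisons, and evaluations of $\exp$, $\log$, $\sin$ and $\cos$. Rounding is used only to produce integers of $O(\log(M/\varepsilon))$ bits. The algorithms of §5 use field operations only. The notation $\widetilde O$ hides powers of $\log M$.

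## 3 EVALUATION INDEPENDENT OF THE ORDER

We write each hyperedge's contribution as one Taylor coefficient (§3.1), and then recover that coefficient from a few function values (§3.2).

### 3.1 One coefficient per hyperedge

Take $e=\{1,2\}$, $M=4$ and $q=0$. At node 1 the three free slots must contain node 2, so

$$\Pi_e(\,;y)_1=(y_1+y_2)^3-y_1^3=3!\,[t^2]\ \mathrm e^{y_1t}\,\frac{\mathrm e^{y_2t}-1}{t}.$$

In general, fix $e$ and put $c=|e|$, $n=M-c$ and $\varphi(z)=(\mathrm e^z-1)/z$, with $\varphi(0)=1$. For $i\in e$ let

$$F_i(t)=\partial_{x^1}\cdots\partial_{x^q}\Big[\mathrm e^{y_it}\prod_{v\in e\setminus\{i\}}y_v\,\varphi(y_vt)\Big], \tag{3}$$

where $\partial_x$ is the derivative with respect to $y$ in direction $x$. Let $F_i^\circ$ be the same function when $x^1,\dots,x^q,y$ all equal $\mathbf 1$. The next lemma restates the generating function of Aksoy et al. (2024).

**Lemma 1 (Coefficient form).** *The contribution of $e$ to (2) at a node $i\in e$ is $[t^n]F_i\,/\,[t^n]F_i^\circ$. Moreover, with $I=\{i,j_1,\dots,j_q\}$,*

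$$F_i(t)=\sum_{j\in e^q}x^1_{j_1}\cdots x^q_{j_q}\;t^{\,q+1-|I|}\prod_{v\in I}\mathrm e^{y_vt}\prod_{v\in e\setminus I}y_v\varphi(y_vt). \tag{4}$$

*Proof.* The first derivative to reach a node $v\ne i$ turns $y_v\varphi(y_vt)$ into $\mathrm e^{y_vt}$. Every other derivative contributes a factor $t$. This gives (4).

For fixed $i$ and $j$, the $M-1-q$ free slots take values in $e$ and must cover $e\setminus I$. Their exponential generating function is $\prod_{I}\mathrm e^{y_vt}\prod_{e\setminus I}(\mathrm e^{y_vt}-1)$. Hence $\Pi_e(x^1,\dots,x^q;y)_i=(M-1-q)!\,[t^n]F_i$. At all-ones vectors the left side is $L_{M,c}/c$ by symmetry, which is the reciprocal of the weight in (1). □

### 3.2 A quadrature whose size does not depend on the order

We apply Cauchy's formula on a circle near the saddle point. Put $m(\lambda)=\lambda\varphi'(\lambda)/\varphi(\lambda)$.

**Lemma 2 (Radius).** *Given $n\ge1$ and a probability vector $p\in\mathbb R^c$, one can find in $O(c)$ operations a number $\Lambda$ such that the values $\lambda_v=\Lambda p_v$ satisfy*

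$$n\le\sum_v\lambda_v\le2n,\qquad\Big|\sum_vm(\lambda_v)-n\Big|\le2\sqrt n. \tag{5}$$

For $\ell\ge1$, let $Q$ be the least odd integer with $Q\ge7\max\{\ell,\sqrt{n\ell}\}$, and set

$$J=\min\{(Q-1)/2,\ \lceil7\ell\rceil\},\qquad\theta_l=2\pi l/Q. \tag{6}$$

**Lemma 3 (Quadrature).** *Let $n\ge121$, and let $\lambda_v\ge0$, $v\in e$, satisfy (5). Let $I\subseteq e$ with $1\le|I|\le q+1\le3$, and put*

$$k=n-(q+1-|I|),\qquad f_I(z)=\prod_{v\in I}\mathrm e^{\lambda_vz}\prod_{v\in e\setminus I}\varphi(\lambda_vz).$$

*Then*

$$\Big|\frac1Q\sum_{|l|\le J}f_I(\mathrm e^{\mathrm i\theta_l})\,\mathrm e^{-\mathrm ik\theta_l}-[z^k]f_I\Big|\ \le\ \mathrm e^{55-\ell}\,[z^k]f_I .$$

Proofs: Appendix A. The radius and the sample points do not depend on $I$. One quadrature therefore serves every term of (4) at every node of the hyperedge.

### 3.3 The algorithm and its cost

> **Contraction from incidence data.** Put $\ell=55+\ln(3/\varepsilon)$. For each hyperedge $e$, obtain $[t^n]F_i$ for all $i\in e$ by the first applicable rule.
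>
> (1) If $n\le120$, evaluate (3) in power series modulo $t^{n+1}$.
>
> (2) If $y$ vanishes on $e$, return $0$.
>
> (3) Apply Lemma 2 to $p_v=y_v/\sum_{u\in e}y_u$. Put $\rho=\Lambda/\sum_{u\in e}y_u$ and $t_l=\rho\,\mathrm e^{\mathrm i\theta_l}$. Return $Q^{-1}\sum_{|l|\le J}F_i(t_l)\,t_l^{-n}$.
>
> Obtain $[t^n]F_i^\circ$ in the same way, and add the quotient to output $i$.

**Theorem 1 (Order-independent evaluation).** *Let $q\le2$, $y\in\mathbb R^N_{\ge0}$, $x^1,\dots,x^q\in\mathbb R^N$ and $0<\varepsilon\le\frac12$. The algorithm uses*

$$O\big(N+\mathrm{nnz}(H)\log(1/\varepsilon)\big)$$

*operations, with an absolute constant. At every node its output $\hat z$ satisfies*

$$\big|\hat z_i-A(x^1,\dots,x^q;y)_i\big|\le\varepsilon\,A(|x^1|,\dots,|x^q|;y)_i .$$

*Proof.* For the cost, substitute $y+\sum_r\eta_rx^r$ into the bracket in (3), where the $\eta_r$ are commuting symbols with $\eta_r^2=0$. The coefficient of $\eta_1\cdots\eta_q$ is $F_i(t)$. This algebra has dimension at most 4, and prefix and suffix products give all $c$ products with one factor omitted. So all $F_i(t)$ at one point cost $O(c)$, as does rule (1). Rule (3) uses Lemma 2 and $2J+1=O(\ell)$ points.

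Rule (1) is exact. So is rule (2), since $F_i$ is then a polynomial of degree at most 2. In rule (3) the sum is real by conjugate symmetry. The term $j$ of (4) equals

$$x^1_{j_1}\cdots x^q_{j_q}\Big(\prod_{v\in e\setminus I}y_v\Big)\,t^{n-k}f_I(t/\rho).$$

By Lemma 3, its $n$-th coefficient is computed with relative error at most $\varepsilon/3$. The numerator therefore has error at most $\varepsilon/3$ times its value at $|x^1|,\dots,|x^q|$. The denominator has relative error at most $\varepsilon/3$. Since $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$, the stated bound holds for each hyperedge, and we sum over hyperedges. □

**Corollary 1 (Layers and gradients).** *At feature width $d$, the three propagations of §2 can be evaluated to entrywise relative error $\varepsilon$ in $O((N+\mathrm{nnz}(H)\log(1/\varepsilon))\,d)$ operations. The gradients of $\langle g,A(x;y)\rangle$ in $x$ and $y$ have the same cost, with the error bound of Theorem 1.*

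*Proof.* In the forward pass $x,y\ge0$. By symmetry of $A$, the two gradients are $A(g;y)$ and $T\,A(g,x;y)$. □

## 4 EQUIVARIANT READOUTS AT EVERY ORDER

The t-product convolves along each of the last $T$ axes, called tube axes. Two versions are in use (Wang et al., 2025; Anonymous, 2026, Appendix H).

**Plain product.** Here $V=\mathbb Z_N$, and $y\star x$ is circular convolution. It takes values in $\mathcal R=\mathbb R^{\mathbb Z_N}$.

**Symmetrised product.** Here $V=\{1,\dots,N\}$. Define $\iota x\in\mathbb R^{\mathbb Z_{2N+1}}$ by $(\iota x)_0=0$ and $(\iota x)_{\pm k}=x_k/2$. Then $y\star x$ is the circular convolution of $\iota y$ and $\iota x$. It takes values in the space $\mathcal R$ of even functions on $\mathbb Z_{2N+1}$.

Let $\kappa(z)$ be the sum of the entries of $z\in\mathcal R$. For the symmetrised product, also put $\alpha(z)=2z_0$. Then

$$\kappa(y\star x)=S_yS_x,\qquad\alpha(y\star x)=\langle y,x\rangle. \tag{7}$$

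**Definition 1 (Fixed readout and its form).** Let $w$ assign a fixed real weight to each output slice $k=(k_1,\dots,k_T)$, and let $\delta_v$ be the unit vector at $v$. The readout and its *form* are

$$Z_w[i]=\sum_{j,a}A[i,j,a]\,x_j\sum_kw_k\prod_{r=1}^T(\delta_{a_r}\star x)_{k_r},\qquad W(z)=\sum_kw_k\prod_{r=1}^Tz_{k_r}\quad(z\in\mathcal R).$$

The readout is *equivariant* if relabelling the hypergraph and the features, with $w$ held fixed, relabels the output.

For the plain product this is the index-keyed readout of Anonymous (2026). Every homogeneous polynomial of degree $T$ on $\mathcal R$ is the form of some $w$. On a rank-one tensor $y^{\otimes M}$,

$$Z_w[i]=y_i\,\langle y,x\rangle\,W(y\star x). \tag{8}$$

By (1), the readout therefore depends on $w$ only through $W$.

**Theorem 2 (Classification).** *Let $N\ge M\ge3$, and use either the unnormalised or the normalised tensor. Consider hypergraphs of order $M$ on $V$.*

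*(a) For the plain product, $Z_w$ is equivariant if and only if $W=\beta\kappa^T$ for some $\beta$. Equivalently, the symmetrisation of $w$ over the tube axes is constant.*

*(b) For the symmetrised product, $Z_w$ is equivariant if and only if $W=\sum_{s=0}^T\beta_s\alpha^s\kappa^{T-s}$ for some $\beta_0,\dots,\beta_T$. In that case*

$$Z_w=\sum_{s=0}^T\beta_s\,S^{T-s}\,Y_s,\qquad Y_s[i]=\sum_{j,a}A[i,j,a]\,x_j\,x_{a_1}\cdots x_{a_s}. \tag{9}$$

*(c) For both products, $Z_w\equiv0$ if and only if $W=0$. The spaces of equivariant layers thus have dimensions $1$ and $M-1$ respectively.*

*The "only if" statements need only nonnegative features and hypergraphs with at most two hyperedges, each of size at least 2.*

Proof: Appendix B. Parts (a) and (c) prove Conjecture 1 of Anonymous (2026). They also show that the plain weightings with $Z_w\equiv0$ form a space of dimension exactly $N^T-\binom{N+T-1}{T}$, in agreement with the nine cases tabulated there.

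That paper suggests learning a mixture of the blocks $\binom Ts Y_s$. By (b), the mixtures (9) exhaust the equivariant fixed readouts of the symmetrised product. The three layers of §2 correspond to $W=\kappa^T$, $(\kappa-\alpha/2)^T$ and $\alpha^T$.

## 5 LIMITS OF EXACT EVALUATION

Theorem 1 uses positivity and allows an error. Without either, the dependence on $M$ can still be made nearly linear.

**Theorem 3 (Exact evaluation).** *Work over a field of characteristic $0$ or greater than $M$ in which the weights in (1) are defined.*

*(a) For arbitrary vectors, (2) can be computed in $O(N)+\widetilde O(M\,|E|)$ field operations.*

*(b) For arbitrary $x$ and $\beta_0,\dots,\beta_T$, (9) can be computed in $O(N)+\widetilde O(M\,\mathrm{nnz}(H))$ field operations.*

Up to logarithms, (a) saves a factor $c^2$ over the FFT route of Aksoy et al. (2024) on a hyperedge of size $c$. Their subset expansion remains preferable for very small hyperedges. Both bounds of Theorem 3 are at most quadratic in the input size, up to logarithms. Under SETH this exponent is optimal.

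**Theorem 4 (Exact evaluation needs quadratic time).** *Assume SETH and let $\eta>0$. No algorithm, given an odd prime $p$, a hypergraph of order $M=p-1$ and $x\in\mathbb F_p^N$, computes the T-Spatial layer over $\mathbb F_p$ in time $O((N+\mathrm{nnz}(H))^{2-\eta})$. The same holds for the symmetrised layer.*

Proofs: Appendix C. Under SETH, the exact linear-time formula for the released layer thus has no counterpart for the other two layers that remains valid over prime fields.

## 6 RELATED WORK

The closest work is Anonymous (2026), from which we take the closed forms of the layers and the classification question, and Aksoy et al. (2024), from which we take the generating function and its gradient formulation. Shivakumar et al. (2023) accelerate the latter algorithm by reusing convolutions within and between hyperedges. Those convolutions still have length up to $M$. HyperNATE (Bello et al., 2026) lowers the cost by changing the architecture.

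The numerical ingredients of §3 are established. Computing coefficients by trapezoidal sums goes back to Lyness (1967); see also Trefethen and Weideman (2014). Bornemann (2011) analyses the saddle-point radius, using more sample points than the index of the coefficient. Exponential tilting is used for relative accuracy by Peres et al. (2020) and for point probabilities by Aamand et al. (2021). Diakonikolas et al. (2016) exploit the small effective Fourier support of sums of independent integer variables. What we add is one relative-error bound for all orders, hyperedge sizes, nonnegative vectors and output nodes, with a radius found in linear time.

Theorem 2 belongs to the classification of equivariant layers (Maron et al., 2019). Dunbar and Newman (2025) study when multiplication by a fixed tube commutes with a group action. In our setting both factors are relabelled and the readout is fixed.

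## 7 LIMITATIONS AND FUTURE WORK

**Limitations.** The results are theoretical, and we report no experiments. Theorem 1 counts real operations and does not analyse floating-point rounding. Its constants are not optimised, so the gain is asymptotic in $M$. Theorem 4 is conditional and concerns prime fields; it does not exclude exact methods specific to the reals. Theorem 2 uses hyperedges of different sizes, and it treats symmetrisation axis by axis.

**Future work.** We do not know whether an arbitrary mixture (9) with nonnegative coefficients admits the order-independent bound of Theorem 1.

## 8 CONCLUSION

At fixed precision, the symmetrised and T-Spatial layers have the same asymptotic cost as the collapsed sum readout. The plain t-product admits one equivariant fixed readout up to scale, while symmetrisation admits $M-1$ independent ones. All of them can be computed exactly from incidence data in $\widetilde O(M)$ operations per incidence.

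## A PROOFS OF LEMMAS 2 AND 3

**The idea.** After normalisation, $f_I$ generates a distribution of width about $\sqrt n$, centred near $k$. A grid of about $\sqrt{n\ell}$ angles makes aliasing negligible. On that grid, the characteristic function is negligible at all but $O(\ell)$ angles.

**Setting.** Write $m(\lambda)=\lambda-\psi(\lambda)$, where $\psi(\lambda)=1-\lambda/(\mathrm e^\lambda-1)$ and $\psi(0)=0$. For $\lambda>0$ the function $\lambda/(\mathrm e^\lambda-1)$ decreases, while its sum with $\lambda/2$ is $(\lambda/2)\coth(\lambda/2)$, which increases. Hence

$$0\le\psi'\le\tfrac12,\qquad0\le\psi(\lambda)\le\min\{1,\lambda/2\}. \tag{10}$$

### A.1 Proof of Lemma 2

We need $\Lambda\in[n,2n]$ with $|\Lambda-n-\sum_v\psi(\Lambda p_v)|\le2\sqrt n$. If $c\le\sqrt n$, take $\Lambda=n$.

Otherwise put $b=c/\sqrt n>1$ and $\tilde p_v=\lfloor c\sqrt n\,p_v\rfloor/(c\sqrt n)$. The numerators are nonnegative integers with sum at most $c\sqrt n=c^2/b$, so they take $O(c/\sqrt b)$ distinct values. They are smaller than $c^2$, so radix sort groups equal values in $O(c)$ operations. After grouping, each evaluation of

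$$\Phi(\Lambda)=n+\sum_v\psi(\Lambda\tilde p_v)$$

costs $O(c/\sqrt b)$.

By (10), $\Phi$ maps $[n,2n]$ into itself, is $\frac12$-Lipschitz, and satisfies $|\Phi(n)-n|\le c$. Starting from $n$, we reach $|\Phi(\Lambda)-\Lambda|\le c/b=\sqrt n$ after $\lceil\log_2b\rceil$ iterations. They cost $O(c(1+\log b)/\sqrt b)=O(c)$ in total. Replacing $\tilde p$ by $p$ changes $\Phi(\Lambda)$ by at most $\frac12\cdot2n\cdot c/(c\sqrt n)=\sqrt n$. □

### A.2 Proof of Lemma 3

Let $K$ have probability generating function $f_I(z)/f_I(1)$ and characteristic function $\chi$. Put $\Lambda=\sum_v\lambda_v$. We must compare $Q^{-1}\sum_{|l|\le J}\chi(\theta_l)\mathrm e^{-\mathrm ik\theta_l}$ with $\Pr[K=k]$.

**Step 1: moments.** The variable $K$ is a sum of independent variables, one for each factor. A factor $\mathrm e^{\lambda z}$ gives mean and variance $\lambda$. A factor $\varphi(\lambda z)$ gives mean $m(\lambda)\ge\lambda/2$ and variance $\lambda m'(\lambda)\le\lambda$. Also

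$$\mathbb EK-k=\Big(\sum_vm(\lambda_v)-n\Big)+\sum_{v\in I}\psi(\lambda_v)+(q+1-|I|),$$

and the last two terms add up to a number in $[0,3]$. Thus

$$\operatorname{Var}K\le\Lambda,\qquad\mathbb EK\ge\Lambda/2,\qquad|\mathbb EK-k|\le3\sqrt n. \tag{11}$$

**Step 2: the target is large.** Since $\varphi(\lambda z)=\int_0^1\mathrm e^{\lambda u(z-1)}\mathrm e^{\lambda u}\,du$, the variable $K$ is Poisson with a random mean $\Xi$. We have $\mathbb E\Xi=\mathbb EK$ and $\operatorname{Var}\Xi=\operatorname{Var}K-\mathbb EK\le\Lambda/2\le n$. By Chebyshev's inequality, $|\Xi-k|\le5\sqrt n$ with probability at least $3/4$. On that event $\Xi\ge n-2-5\sqrt n\ge n/2$, because $n\ge121$.

The bounds $k!\le\mathrm e\sqrt k\,(k/\mathrm e)^k$ and $\ln u\le u-1$ give

$$\frac{\mathrm e^{-\xi}\xi^k}{k!}\ge\frac{\exp(-(\xi-k)^2/\xi)}{\mathrm e\sqrt k}.$$

Therefore

$$\Pr[K=k]\ge\tfrac34\,\mathrm e^{-51}/\sqrt n\ge\mathrm e^{-52}/\sqrt n. \tag{12}$$

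**Step 3: the characteristic function decays.** Let $|\theta|\le\pi$ and $\gamma=\max\{\cos\theta,0\}$. Then $1-\gamma\ge(1-\cos\theta)/2\ge\theta^2/\pi^2$. The integral formula for $\varphi$, and the bound $(\ln\varphi)'(\lambda)=m(\lambda)/\lambda\ge\frac12$, give

$$|\varphi(\lambda\mathrm e^{\mathrm i\theta})|\le\varphi(\lambda\gamma)\le\varphi(\lambda)\,\mathrm e^{-\lambda(1-\gamma)/2}\le\varphi(\lambda)\,\mathrm e^{-\lambda\theta^2/20}.$$

The factors $\mathrm e^{\lambda z}$ decay at least as fast. So, for any nonnegative parameters $\lambda_v$,

$$|\chi(\theta)|\le\mathrm e^{-\Lambda\theta^2/20}. \tag{13}$$

**Step 4: aliasing.** The sum over all $Q$ angles equals $\sum_{r\in\mathbb Z}\Pr[K=k+rQ]$. To bound the terms with $r\ne0$, tilt the law of $K$ by $\mathrm e^{sK}$, where $|s|\le1$. This replaces each $\lambda_v$ by $\mathrm e^s\lambda_v$.

By (13) and Fourier inversion, every point probability of the tilted law $\Pr_s$ is at most $\sqrt{5\mathrm e/(\pi n)}\le3/\sqrt n$. Its variance is at most $\mathrm e\Lambda\le6n$, so Taylor's theorem gives $\ln\mathbb E\mathrm e^{sK}\le s\,\mathbb EK+3ns^2$. For every integer $h$, (11) now yields

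$$\Pr[K=k+h]=\Pr\nolimits_s[K=k+h]\;\mathbb E\mathrm e^{s(K-k-h)}\le\frac3{\sqrt n}\exp\big(3ns^2+3\sqrt n\,|s|-sh\big).$$

Take $h=rQ$, and choose $s$ with the sign of $r$ and $|s|=\min\{1,\sqrt{\ell/n}\}$. Then $ns^2\le\ell$, $\sqrt n|s|\le\ell$ and $|s|Q\ge7\ell$. Hence

$$\sum_{r\ne0}\Pr[K=k+rQ]\le\frac6{\sqrt n}\sum_{r\ge1}\mathrm e^{6\ell-7\ell r}\le\frac{7\mathrm e^{-\ell}}{\sqrt n}.$$

**Step 5: truncation.** If $n\le\ell$, then $Q\le7\ell+2$ and no angle is omitted. If some angle is omitted, then $n>\ell$, $Q\le9\sqrt{n\ell}$ and $J\ge7\ell$. So $n\theta_J^2/20\ge(14\pi/9)^2\ell/20\ge\ell$. By (13), the omitted terms contribute at most

$$\frac2Q\sum_{l>J}\mathrm e^{-n\theta_l^2/20}\le\frac1\pi\int_{\theta_J}^\infty\mathrm e^{-n\theta^2/20}\,d\theta\le\mathrm e^{-\ell}\sqrt{\frac5{\pi n}}\le\frac{2\mathrm e^{-\ell}}{\sqrt n}.$$

**Conclusion.** The total error is at most $9\mathrm e^{-\ell}/\sqrt n$. By (12), this is at most $\mathrm e^{55-\ell}\Pr[K=k]$. □

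## B PROOF OF THEOREM 2

**The idea.** Equivariance forces a polynomial to be symmetric both before and after its variables are replaced by sums of cyclic neighbours. In degree at most $N-2$, only polynomials in the coordinate sum have this property. We repeatedly use the fact that a polynomial vanishing on more distinct hyperplanes than its degree is zero.

**Setting.** The "if" statements and formula (9) follow from (1), (7) and (8). Degree normalisation commutes with relabelling and is invertible at non-isolated nodes, while isolated nodes have output zero. So it suffices to prove the "only if" statements for the unnormalised tensor. All identities are polynomial in $x$, so they extend from $x\ge0$ to all $x$.

Call a polynomial $W$ on $\mathcal R$ *label-free* if

$$W(Py\star Px)=W(y\star x)\quad\text{for all permutation matrices }P,\ \ y\in\{0,1\}^N,\ \ x\in\mathbb R^N. \tag{14}$$

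We will also use that every polynomial $g(y)$ satisfies

$$\sum_{B\subseteq C}(-1)^{|C\setminus B|}g(\mathbf 1_B)=0\qquad\text{whenever }|C|>\deg g. \tag{15}$$

This holds because each monomial of $g$ omits a variable indexed by $C$.

### B.1 From hypergraphs to polynomials

**Lemma 4.** *If $Z_w$ is equivariant, then $W$ is label-free. If $Z_w\equiv0$, then $W(\delta_u\star x)=0$ for all $u$ and $x$.*

*Proof.* Fix $P$ and put

$$\Delta(y,x)=W(Py\star Px)-W(y\star x),\qquad G_B(x)=\langle\mathbf 1_B,x\rangle\,\Delta(\mathbf 1_B,x).$$

The equivariance identity is linear in $A$. Comparing the hypergraphs $\{e'\}$ and $\{e',e\}$, where $|e'|=M$, shows that it holds for $\Pi_e$ whenever $2\le|e|\le M$. By (1) and (8),

$$\sum_{B:\ i\in B\subseteq e}(-1)^{|e\setminus B|}G_B=0\qquad(i\in e). \tag{16}$$

For $e=\{u,v\}$ this gives $G_{\{u\}}=G_{\{u,v\}}=G_{\{v\}}$. Thus all $G_{\{u\}}$ are the same polynomial, and it is divisible by each of the $N$ variables. Its degree is at most $M-1<N$, so it is zero.

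Induction on $|B|$ in (16) gives $G_B=0$, and hence $\Delta(\mathbf 1_B,\cdot)=0$, for $1\le|B|\le M$. The case $B=\emptyset$ is trivial. Since $\Delta$ has degree at most $T$ in $y$, (15) extends the conclusion to all $B$.

For the second statement, repeat the argument with $W(y\star x)$ in place of $\Delta$. □

### B.2 Sums of cyclic neighbours

Let $\sigma$ be the shift $(\sigma x)_k=x_{k-1}$ on $\mathbb R^{\mathbb Z_N}$, and write $1+\sigma$ for the map $x\mapsto x+\sigma x$.

**Lemma 5 (Rigidity).** *Let $N\ge3$, and let $f$ be a polynomial on $\mathbb R^N$ of degree at most $N-2$. If both $f$ and $U=f\circ(1+\sigma)$ are symmetric, then $f$ is a polynomial in the coordinate sum.*

*Proof.* *Even $N$.* The kernel of $1+\sigma$ is spanned by $v=((-1)^k)_k$, and its image is $v^\perp$. So $U$ is constant along $v$ and, by symmetry, along every rearrangement of $v$. These rearrangements span $\mathbf 1^\perp$. Hence $U(x)=h(2S_x)$ for a univariate polynomial $h$ of degree at most $N-2$.

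The symmetric polynomial $f(z)-h(S_z)$ therefore vanishes on $v^\perp$ and on all its permuted copies. There are $\frac12\binom N{N/2}\ge N-1$ of these hyperplanes, so the polynomial is zero.

*Odd $N$.* Now $z=(1+\sigma)x$ is an invertible change of variables, and

$$x_1-x_0=z_2-z_3+\dots+z_{N-1}-z_0. \tag{17}$$

Since $U$ is symmetric, $(\partial_0-\partial_1)U$ vanishes where $x_0=x_1$. By the chain rule, $g=(\partial_0-\partial_2)f$ vanishes where the right side of (17) does. That linear form involves every coordinate except $z_1$.

The polynomial $g$ is invariant under permutations fixing $0$ and $2$. The missing coordinate can thus be moved to any of $N-2$ positions, giving $N-2$ distinct hyperplanes on which $g$ vanishes. As $\deg g\le N-3$, we get $g=0$. By symmetry all first partial derivatives of $f$ coincide, which proves the claim. □

### B.3 The plain product

Here $\delta_u\star x=\sigma^ux$. Take $y=\delta_0$ in (14). Permutations fixing $0$ preserve $W$. The choice $P=\sigma$ shows that $\sigma^2$ preserves $W$, and $\sigma^2$ moves $0$ because $N\ge3$. These permutations generate the symmetric group, so $W$ is symmetric. If $N=3$, then $W$ is linear and we are done.

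For $N\ge4$, take $y=\delta_0+\delta_1$. By (14), $U=W\circ(1+\sigma)$ is invariant under the transposition $(2\ 3)$. It is also invariant under $\sigma$, so it is symmetric. Since $T\le N-2$, Lemma 5 and homogeneity give $W=\beta\kappa^T$. This proves (a).

### B.4 The symmetrised product

We show by induction on $r\le N-2$ that a label-free homogeneous $W$ of degree $r$ is a polynomial in $\alpha$ and $\kappa$. The case $r=0$ is trivial. For $r\ge1$ we first show that $W$ is constant on the affine space

$$\mathcal A=\{z\in\mathcal R:\ \alpha(z)=1,\ \kappa(z)=N\}.$$

Its direction space is $\mathcal R_0=\iota(\mathbf 1^\perp)$.

**Step 1: the leading form is symmetric.** Suppose that $W|_{\mathcal A}$ has degree $s\ge1$, with leading form $F\ne0$ on $\mathcal R_0$. Then $F(v)$ is the coefficient of $\xi^s$ in $W(z+\xi v)$, for every $z\in\mathcal A$.

Let $y\in\{0,1\}^N$ be nonzero, and let $h$ be orthogonal to $\mathbf 1$ and $y$. By (7), $y\star(\mathbf 1/S_y)\in\mathcal A$ and $y\star h\in\mathcal R_0$. Put $x=\mathbf 1/S_y+\xi h$ in (14) and compare coefficients of $\xi^s$:

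$$F(Py\star Ph)=F(y\star h). \tag{18}$$

For $y=\mathbf 1$ we have $\mathbf 1\star h=-\frac12\iota h$. So $f(h)=F(\iota h)$ is a symmetric form on $\mathbf 1^\perp$.

**Step 2: a cycle appears.** Take $y=\delta_1$ and $h\in\mathbf 1^\perp$ with $h_1=0$. Then $\delta_1\star h=\frac12\iota h'$, where

$$h'_1=h_1+h_2,\qquad h'_k=h_{k-1}+h_{k+1}\quad(1<k<N),\qquad h'_N=h_{N-1}+h_N.$$

These are the sums of neighbours on the cycle $1,2,4,6,\dots,5,3$, which visits the even nodes upwards and then the odd nodes downwards. Let $\sigma$ now denote the shift along this cycle, and put $U=f\circ(1+\sigma)$ on $\mathbf 1^\perp$.

Since $f$ is symmetric, $f(h')=U(h)$. So (18) gives $U(Ph)=U(h)$ whenever $h_1=0$ and $P$ fixes $1$. Since $U$ is $\sigma$-invariant, the same holds with any node in place of $1$.

**Step 3: the leading form vanishes.** Let $P$ be a transposition $(u\ v)$. Then $U\circ P-U$ vanishes on the $N-2$ hyperplanes $h_k=0$ with $k\ne u,v$, and on the hyperplane $h_u=h_v$. These are $N-1$ distinct hyperplanes of $\mathbf 1^\perp$, and $s\le N-2$. Hence $U$ is symmetric.

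Extend $f$ to $\mathbb R^N$ by orthogonal projection onto $\mathbf 1^\perp$, which commutes with all permutations. By Lemma 5, $f$ is constant on $\mathbf 1^\perp$. This contradicts $F\ne0$ and $s\ge1$.

**Step 4: division.** So $W$ equals a constant $\beta$ on $\mathcal A$. By homogeneity, $W-\beta\alpha^r$ vanishes on the hyperplane $\kappa=N\alpha$. Thus

$$W=\beta\alpha^r+(\kappa-N\alpha)\,W'$$

with $W'$ homogeneous of degree $r-1$.

At $y\star x$, the factor $\kappa-N\alpha$ equals $\langle S_y\mathbf 1-Ny,\,x\rangle$. It is invariant under relabelling, and it is a nonzero polynomial in $x$ for every binary $y\ne0,\mathbf 1$. So $W'$ satisfies (14) for these $y$. It does so trivially for $y=0$, and then for $y=\mathbf 1$ by (15) with $C=V$. The induction hypothesis applies to $W'$, which proves (b).

**Zero layers.** If $Z_w\equiv0$, then $Z_w$ is equivariant, so $W$ has the form in (a) or (b). By Lemma 4 and (7), either $\beta S^T$ or $\sum_s\beta_sx_u^sS^{T-s}$ vanishes identically. Since $x_u$ and $S$ are independent linear forms, all coefficients vanish. This proves (c). □

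## C PROOFS OF THEOREMS 3 AND 4

Both proofs use the polynomial

$$f_e(y)=\sum_\tau\Pi_e[\tau]\,y_\tau=\sum_{B\subseteq e}(-1)^{c-|B|}\langle\mathbf 1_B,y\rangle^M,\qquad c=|e|. \tag{19}$$

In particular $f_e(\mathbf 1)=L_{M,c}$.

### C.1 Proof of Theorem 3

We use two standard facts.

- Power series modulo $t^{M+1}$ can be multiplied in $\widetilde O(M)$ operations. The same bound holds for the inverse and logarithm of a series with constant term 1, and the exponential of one with constant term 0. No division by input-dependent quantities is needed (Brent and Kung, 1978; Cantor and Kaltofen, 1991).
- An arithmetic circuit for a polynomial yields a circuit for all its first partial derivatives that is larger by only a constant factor (Baur and Strassen, 1983).

**(a)** Write $\ln\varphi(t)=\sum_{k\ge1}\gamma_kt^k$, $p_k=\sum_{v\in e}y_v^k$ and $n=M-c$. Then

$$f_e(y)=M!\,[t^M]\prod_{v\in e}(\mathrm e^{y_vt}-1)=M!\,\Big(\prod_{v\in e}y_v\Big)\,[t^n]\exp\Big(\sum_{k=1}^n\gamma_kp_kt^k\Big).$$

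Only integers up to $M$ are inverted here. A product tree computes $R(t)=\prod_v(1-y_vt)$ in $\widetilde O(c)$ operations, and $\sum_{k\ge1}p_kt^k=-tR'(t)/R(t)$. Hence $f_e$, and with it $\nabla f_e$, has a circuit of size $\widetilde O(M)$.

Evaluate the gradient circuit at $y+\sum_r\eta_rx^r$, where $\eta_r^2=0$. The coefficient of $\eta_1\cdots\eta_q$ is

$$\frac{M!}{(M-1-q)!}\;\Pi_e(x^1,\dots,x^q;y).$$

The weight $c/f_e(\mathbf 1)$ costs one more evaluation. Summing over hyperedges proves (a).

**(b)** For $2\le k\le M$ put $g_k(x)=\sum_\tau\Pi_e[\tau]\,x_{\tau_1}\cdots x_{\tau_k}$. By (1),

$$g_k(x)=k!\sum_{r=1}^c(-1)^{c-r}\,r^{M-k}\;[u^k\zeta^r]\prod_{v\in e}\big(1+\zeta\,\mathrm e^{ux_v}\big).$$

Compute the product modulo $u^{M+1}$ by a product tree, substituting $\zeta=u^{2M+1}$ within each multiplication. Each level costs $\widetilde O(cM)$, so all the $g_k$ together cost $\widetilde O(cM)$.

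By symmetry, the contribution of $\Pi_e$ to $Y_s$ is $\nabla g_{s+2}/(s+2)$. Its contribution to (9) is therefore the gradient of

$$\sum_{s=0}^T\frac{\beta_sS^{T-s}}{s+2}\;g_{s+2}(x),$$

with $S$ held constant. This gradient costs $\widetilde O(cM)$. Weighting and summing over hyperedges proves (b). □

### C.2 Proof of Theorem 4

**The idea.** When $M=p-1$, Fermat's little theorem turns (19) into a signed count of zero-sum subsets. One large hyperedge fixes the order, and each small hyperedge encodes a Subset Sum instance.

We use the Direct-OR theorem of Abboud et al. (2019) in the following form. *Under SETH, for every $\eta'>0$ there is a $C>0$ such that no algorithm decides in time $O(K^{2-\eta'})$ whether at least one of $K$ given Subset Sum instances is solvable, where each has target $O(K)$ and at most $C\log_2K$ numbers.*

Suppose an algorithm as in Theorem 4 exists. We may assume $\eta\le1$. Take $\eta'=\eta/2$.

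**The hypergraph.** Consider an instance $a_1,\dots,a_r$ with target $t$. We may assume $1\le a_v\le t$. Put $\Gamma=rt+1$. For each $k\in\{1,\dots,r\}$, create a hyperedge on $r+1$ new nodes, with values $y$ equal to

$$a_1+\Gamma,\quad\dots,\quad a_r+\Gamma,\quad-(t+k\Gamma).$$

Both $t$ and $\sum_va_v$ are less than $\Gamma$. So a nonempty subset of this hyperedge sums to zero exactly when it consists of the last node and a $k$-element solution. Let $\nu\le K^C$ be the number of such solutions.

All subset sums within these hyperedges have absolute value $O(K\log^2K)$. Take a prime $p=O(K\log^2K)$ that exceeds these absolute values, $K$, and every $r+2$. Add one disjoint hyperedge of size $M=p-1$. Then $N=\mathrm{nnz}(H)=O(K\log^2K)$.

**Reading the answer.** In $\mathbb F_p$, each power in (19) is 1 unless its base is 0. The signs in (19) sum to zero, so $f_e$ is minus the sum of the signs of the zero-sum subsets. For $y=\mathbf 1$ this gives $L_{M,c}=(-1)^{c+1}$ for all $1\le c\le M$. All weights in (1) are therefore defined and nonzero.

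For a small hyperedge of our construction it gives $f_e(y)=(-1)^{c+1}(1+(-1)^{k+1}\nu)$. The hyperedges are disjoint, so

$$\sum_{i\in e}y_i\,A(y;y)_i=c\,\big(1+(-1)^{k+1}\nu\big).$$

One evaluation of the T-Spatial layer thus reveals every $\nu$ modulo $p$.

Repeat with $\lfloor C\rfloor+1$ distinct primes of size $O(K\log^2K)$. They exist by Bertrand's postulate and can be found by sieving. Their product exceeds $K^C$, so we learn whether some $\nu$ is nonzero. The total time is $O(K^{2-\eta/2})$, a contradiction.

**The symmetrised layer.** Put $x=-2y$ on the small hyperedges, and choose $x$ on the large one so that $S=0$. On the small hyperedges $A(x;S\mathbf 1-\frac12x)=-2A(y;y)$, and the same argument applies. □
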